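# A Sharp Dimension Threshold for Bayesian Factor Analysis with the Spike-and-Slab LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinite factor model of Ročková and George combines spike-and-slab LASSO loadings, an Indian Buffet Process (IBP) allocation and a separate inverse gamma variance for each response. Its posterior is known to be weakly consistent when the number $G$ of responses is fixed. We determine, up to a constant factor, how fast $G$ may grow with the sample size $n$. If $G\le c\,n^{7/3}\log n$, the posterior of the covariance matrix contracts in relative operator norm at the rate $\sqrt{S\log(nG)/n}$, where $S$ is the unknown number of nonzero loadings. If $G\ge C\,n^{7/3}\log n$, it diverges in operator norm, even when the data are white noise. Truncating the prior at $n/2$ or fewer factors moves the threshold to $n^3\log n$. Starting the stick-breaking construction from a short stick removes the threshold altogether.

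**Keywords:** Heteroscedasticity; Indian Buffet Process; Infinite Factor Model; Posterior Contraction; Spike-and-slab LASSO.

## 1 Consistency of Bayesian Factor Analysis Revisited

Factor analysis explains the dependence among many responses by a few latent variables, and leaves each response a residual variance of its own. The rows of the $n\times G$ data matrix $Y$ are modeled as independent draws from

$$\mathcal N_G(0,\Lambda),\qquad \Lambda=BB'+\Sigma,\qquad \Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_G^2).\tag{1.1}$$

Ročková and George (2014) give $B$ infinitely many columns under a spike-and-slab LASSO (SSL) prior with IBP allocations. Their main asymptotic guarantee, Theorem 2.4, is that this prior charges every neighborhood of the true loadings. By the argument of Bhattacharya and Dunson (2011), the posterior is then weakly consistent. This result has no rate and keeps $G$ fixed, whereas their examples include $(n,G)=(100,1956)$ and $(40,8932)$.

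The high-dimensional theory has largely been developed for $\Sigma=\sigma^2I$. This is the setting of Pati et al. (2014), Gao and Zhou (2015), Xie et al. (2022), Ohn and Kim (2022), and of the bound on the factor dimension in Ročková and George (2016). Closest to our positive results is Ohn, Lin and Kim (2024). For $s$ nonzero rows and $r$ factors, they obtain the adaptive operator norm rate $\|\Lambda_0\|\sqrt{sr\log(G\vee n)/n}$. They describe a sampler for unequal variances, but their theorems assume a common one. Bhattacharya and Bhattacharya (2026) allow a diagonal $\Sigma$ under a different prior, which has a finite dictionary of columns and is calibrated with the column sparsity. On the negative side, Ma and Liu (2022) show that diffuse slabs inflate the loadings when the true columns have at least $n$ nonzero entries on average.

Unequal variances change the problem. With $G$ free variances, Kullback–Leibler neighborhoods of the truth have prior mass exponentially small in $G$, so the usual method (Ghosal et al., 2000) gives nothing when $G\gg n$. We show that there is a real obstruction. The variances are incidental parameters in the sense of Neyman and Scott (1948), and spurious factors can be used to move all of them slightly toward their prior mode. For large $G$ this pays, even when $B_0=0$.

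Our main contribution is to locate the dimension at which it begins to pay, and to prove contraction everywhere below it. To our knowledge, neither the threshold nor a contraction rate for this model with $G\gg n$ was previously known.

Section 2 states the results. Section 3 reduces the posterior to a product over responses. Section 4 quantifies what spurious factors gain and when they are detected. A discussion follows in Section 5, and the proofs are in Section 6.

## 2 Infinite Factor Model with Unequal Residual Variances

Let $\mathrm{Lap}(\lambda)$ have density $\frac\lambda2e^{-\lambda|\beta|}$. The *infinite prior* is

$$\beta_{jk}\mid\gamma_{jk}\sim(1-\gamma_{jk})\mathrm{Lap}(\lambda_{0k})+\gamma_{jk}\mathrm{Lap}(\lambda_1),\qquad\gamma_{jk}\mid\theta_k\sim\mathrm{Bernoulli}(\theta_k),$$

$$\theta_k=\tau\prod_{l\le k}\nu_l,\qquad \nu_l\overset{iid}\sim\mathcal B(\alpha,1),\qquad\sigma_j^2\overset{iid}\sim\mathrm{IG}(\eta/2,\eta\xi/2),\tag{2.1}$$

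with $\tau=1$. The *truncated prior* also sets $\gamma_{jk}=\beta_{jk}=0$ for $k>K^\star$. Both appear in Ročková and George (2014). The *short-stick prior* is (2.1) with $\tau=1/(nG^2)$. A factor is *active* if some $\gamma_{jk}=1$, and $K^+$ counts the active factors.

The data have law $P_0$, given by (1.1) with $\Lambda_0=B_0B_0'+\Sigma_0$. The matrix $B_0$ has $K_0$ nonzero columns. The dimension $G\ge2$ and the truth may depend on $n$. Put $L=\log(nG)$ and fix $A\ge1$. Throughout we assume the following.

**(A1)** $B_0$ has at most $S$ nonzero entries, where $S\ge1$ and $\varepsilon_n=\sqrt{SL/n}\to0$. Moreover, $\|B_0\|_F^2\le AS$ and $1/A\le\sigma_{0j}^2\le A$.

**(A2)** $\lambda_1,\eta,\xi$ are fixed, $(nG)^{-A}\le\alpha\le n^{-1/A}$, and $\sum_k1/\lambda_{0k}\le(nG)^{-5}$. For the truncated prior, $K_0<K^\star\le n/2$.

Condition (A2) allows $\lambda_{0k}=2^k(nG)^5$. When $G\ge n^{1/A}$, it also allows the choice $\alpha=1/G$ of Ročková and George. No hyperparameter needs to depend on $S$.

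We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Our loss is

$$\Delta(\Lambda)=\|\Lambda_0^{-1/2}\Lambda\Lambda_0^{-1/2}-I\|.$$

It satisfies $\|\Lambda-\Lambda_0\|\le\|\Lambda_0\|\Delta(\Lambda)$. Unless stated otherwise, constants depend only on $(A,\lambda_1,\eta,\xi)$, and inequalities are asserted for large $n$. Posterior probabilities converge in $P_0$-probability.

### 2.1 Properties of the Posterior

Define the critical dimension

$$G_*=\begin{cases}n^{7/3}\log n&\text{for the infinite prior},\\ n^3\log n&\text{for the truncated prior}.\end{cases}$$

Below it, weak consistency can be strengthened to contraction at an adaptive rate.

**Theorem 2.1.** *There are $c_0,M>0$ such that, under the infinite or truncated prior with $G\le c_0G_*$,*

$$\Pi\big(\Delta(\Lambda)\le M\varepsilon_n,\ K^+\le MS\mid Y\big)\to1.\tag{2.2}$$

*Proof.* Appendix (Section 6.6).

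The range of $G$ cannot be enlarged by more than a constant factor. Let $\pi$ be the prior density of $\sigma_j^2$, put $b=\eta\xi$, and define

$$\psi(s)=-\frac{\pi'(s)}{\pi(s)}=\frac{\eta+2}{2s}-\frac b{2s^2}.$$

This function is positive exactly to the right of the prior mode.

**Theorem 2.2.** *Suppose $G^{-1}\sum_j\psi(\sigma_{0j}^2)\ge1/A$ and $L\le n^{1/5}$. There is $C_0$ such that, under the infinite or truncated prior with $G\ge C_0G_*$,*

$$\Pi\big(\|\Lambda-\Lambda_0\|>n^{5/4}\mid Y\big)\to1.$$

*Proof.* Appendix (Section 6.7).

**Remark 2.1.** With the default $\eta=\xi=1$ we have $\psi(1)=1$. Theorem 2.2 therefore applies to white noise, $\Lambda_0=I$. Since $\|\Lambda_0\|=o(n)$ under (A1), the loss $\Delta(\Lambda)$ also diverges.

**Remark 2.2.** Theorem 2.3 of Ročková and George (2014) shows that truncation changes $\Lambda$ little a priori. This need not hold a posteriori. For white noise and $n^{7/3}\log n\ll G\ll n^3\log n$, the truncated posterior is consistent and the infinite one is not.

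One change to the prior removes the threshold.

**Theorem 2.3.** *Under the short-stick prior, (2.2) holds with no restriction on $G$ beyond (A1).*

*Proof.* Appendix (Section 6.8).

**Remark 2.3.** Taking $S=sr$ gives the covariance rate of Ohn, Lin and Kim (2024), now in the stronger loss $\Delta$ and with $G$ different bounded variances. The short stick penalizes every nonzero loading. This device is related to the two-parameter IBP of Ohn and Kim (2022).

## 3 The Likelihood of a Single Response

Let $y^j\in\mathbb R^n$ be the $j$th column of $Y$, and let $\omega_k\sim\mathcal N_n(0,I)$ hold the scores of factor $k$. Put $x^j=\sum_k\beta_{jk}\omega_k$ and $N=n+\eta$. After integrating out $\Sigma$, the likelihood is $\prod_jm(y^j-x^j)$, where

$$m(y)\propto(b+|y|^2)^{-N/2},\qquad|\nabla\log m|\le Cn.\tag{3.1}$$

Given the other parameters and the data, the $\sigma_j^2$ are independent and distributed as $(b+|y^j-x^j|^2)/\chi_N^2$.

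**Lemma 3.1.** *The posterior can be coupled with the posterior $(B^\circ,\Sigma^\circ,\Gamma^\circ)$ obtained with a point-mass spike so that, with probability tending to one,*

$$\Gamma=\Gamma^\circ,\qquad\|B-B^\circ\|\le9n^{-2},\qquad\max_j|\sigma_j^2/\sigma_j^{\circ2}-1|\le Cn^{-2}.$$

*Proof.* Appendix (Section 6.1).

Since $\Lambda_0\succeq I/A$, it suffices to prove the theorems for a point-mass spike. **We use that spike from now on.** The variables $-\log\nu_l$ are exponential, so the *atoms* $(\theta_k,\omega_k)$ form a Poisson process with intensity $\alpha\theta^{-1}d\theta\otimes\mathcal N_n(0,I)$ on $(0,\tau)\times\mathbb R^n$ (see Teh et al., 2007). The active atoms have total intensity at most $\alpha\sum_{j\le G}1/j\le2\alpha L$.

Let $J_0$ index the nonzero rows of $B_0$. Its complement $\mathcal N$ is the set of *null responses*, and $G_0=|\mathcal N|$. With $\ell_y(x)=m(y-x)/m(y)$ and $p_0$ the true density, define

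$$\mathcal Z(F)=\int F\,\frac{\prod_{j\in J_0}m(y^j-x^j)}{p_0(Y_{J_0})}\prod_{j\in\mathcal N}\ell_{y^j}(x^j)\,d\Pi .$$

The posterior mean of $F$ is $\mathcal Z(F)/\mathcal Z(1)$. The null responses are independent of $Y_{J_0}$. Hence, for $F\ge0$ and any event $\mathcal G$ determined by them,

$$E_0[1_{\mathcal G}\mathcal Z(F)]=\int F\,E_0\Big[1_{\mathcal G}\prod_{j\in\mathcal N}\ell_{y^j}(x^j)\Big]d\Pi.\tag{3.2}$$

For $j\in\mathcal N$, write $y^j=\sqrt{R_j}\,z^j$ with $|z^j|=1$. The $z^j$ are independent, uniform on the sphere, and independent of the $R_j$. We condition on the $R_j$. With probability tending to one they all lie in $\mathcal R=[n/(2A),2An]$.

Let $z$ and $\zeta$ denote uniform unit vectors, and let $y=\sqrt R\,z$. The central object is the finite measure

$$Q_x(F)=E[\ell_y(x)F(z)].$$

**Lemma 3.2.** *The following hold uniformly in $R\in\mathcal R$.*

*(a) $Q_x(1)\le1+C\min(|x|^2/n,1)$. If $|x|^2\ge R$, then $Q_x(1)\le C/n$. Moreover, $|Q_x(F)-Q_{x'}(F)|\le Cn|x-x'|\sup|F|$.*

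*(b) For every unit vector $u$ and $s>0$,*

$$Q_x\{\sqrt n|\langle z,u\rangle|\le s\}\le C/n+C\,P\{|\langle x,u\rangle|\le C(s+\sqrt n|\zeta_1|)\}.$$

*(c) Let $h(x)=\langle H,x^{\otimes l}\rangle$, where $l\in\{2,4\}$ and $H$ is a symmetric traceless tensor. Put $\Psi(x)=\sum_{p=1}^l\|\nabla^ph(x)\|_F^2$. If $|x|^2<R$, then*

$$Q_x[(h(y)-h(x))^2]\le C\Psi(x),\qquad|Q_x[h(y)]-h(x)|\le\frac{C|x|}{\sqrt n}\big(|h(x)|+\Psi(x)^{1/2}\big).$$

*Proof.* Appendix (Section 6.2).

## 4 Spurious Factors: Gain and Detection

An informal calculation explains the exponent $7/3$. Suppose that $n$ dense factors with small orthogonal scores add Laplace noise of variance $v$ to each response. Each $\sigma_j^2$ can then drop by $v$, which gains about $v\psi(\sigma_{0j}^2)$ in log likelihood. The excess kurtosis of the added noise loses about $nv^4$. The best net gain is of order $n^{-1/3}$ per response, while the $n^2$ scores cost $n^2\log n$ in log prior. The two balance at $G\asymp n^{7/3}\log n$.

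The next lemma makes the gain rigorous. Its two cases serve the infinite and the truncated prior, respectively.

**Lemma 4.1.** *Fix $\epsilon\in(0,1]$, and let $(d,v,g)$ be $(n,\epsilon n^{-1/3},n^{-1/3})$ or $(1,\epsilon n^{-1},n^{-2})$. Let the first $d$ coordinates of $x$ be independent Laplace variables with variance $v$, and let the others be zero. There is a function $U(y)\le\log E_x\ell_y(x)$ such that, uniformly in $R\in\mathcal R$,*

$$E_zU\ge\epsilon g\,\{\psi(R/n)-C\epsilon-o(1)\},\qquad E_zU^2\le Cn^2g^2 .$$

*Proof.* Appendix (Section 6.3).

The harder task is to show that no other arrangement of factors does better. A *configuration* is a list $(\theta_k,\omega_k)_{k\le K}$ with $\theta_k\in[0,1]$ and $a_k:=|\omega_k|^2\le L^2$. It defines

$$x=\sum_{k\le K}\beta_k\omega_k,\qquad Q=E\,Q_x,\qquad t=\frac1n\sum_{k\le K}\theta_ka_k,\qquad\bar t=\min(t,1),$$

where the $\beta_k\sim(1-\theta_k)\delta_0+\theta_k\mathrm{Lap}(\lambda_1)$ are independent. By Lemma 3.2(a), its gain per response is limited by

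$$Q(1)\le1+C_1\bar t.\tag{4.1}$$

Whenever $\bar t$ is large relative to $K$, a test can turn this gain into a loss.

**Proposition 4.2.** *Let $L\le5\log n$ and $T\ge1$. There are constants $T',C_T$, depending also on $T$, with the following property. Suppose a configuration with $K\ge1$ satisfies*

$$\text{(i) }\ \bar t\ge T'Kn^{-4/3},\qquad\text{or}\qquad\text{(ii) }\ \bar t\ge T'Kn^{-2}\ \text{ and }\ K\le n/2.$$

*Then there is a function $\varphi$ on the unit sphere, with $|\varphi|\le C_T$, such that*

$$E\,e^{\varphi(z)}\cdot Q(e^{-\varphi})\le e^{-T\bar t}\qquad\text{for all }R\in\mathcal R.\tag{4.2}$$

*Proof.* Appendix (Section 6.4).

## 5 Discussion

Over the class (A1), the SSL–IBP posterior with separate residual variances is reliable up to dimension of order $n^{7/3}\log n$ and no further. The failure needs both a mismatch between the variances and their prior, and an allocation prior under which dense columns are cheap. Theorem 2.3 removes the second ingredient.

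We have not matched the constants $c_0$ and $C_0$. We have not determined the threshold for truths that violate the condition on $\psi$, and we do not claim that $\varepsilon_n$ is minimax when $K_0$ grows. Finally, the results concern the full posterior with large spike penalties. They make no claim about the modes found by the PXL-EM algorithm.

## 6 Appendix

Besides standard chi-square tail bounds and the Berry–Esseen theorem for independent summands, we use three classical facts.

* If $f$ is a function of independent variables and $f_k$ does not depend on the $k$th, then $\mathrm{Var}f\le\sum_kE(f-f_k)^2$ (the Efron–Stein inequality; Boucheron et al., 2013).
* For an $n\times r$ standard Gaussian matrix with $r\le n$, all singular values lie in $\sqrt n\pm(\sqrt r+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
* For a Poisson process with intensity $\mu$ and $f\ge1$, the product of $f$ over the atoms has mean $\exp\int(f-1)\,d\mu$ (Campbell's formula; Kingman, 1993). Truncation can only decrease such a product.

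### 6.1 Proof of Lemma 3.1

Write $\beta_{jk}=\beta^\circ_{jk}+(1-\gamma_{jk})e_{jk}$, with independent $e_{jk}\sim\mathrm{Lap}(\lambda_{0k})$. Regard both posteriors as laws on the space that includes the $e_{jk}$. Put $p=n^2G$ and $X=\sum_{j,k}(1+|\omega_k|)|e_{jk}|$.

The prior $L^p$ norms of $|\omega_k|$ and $e_{jk}$ are at most $\sqrt{n+p}$ and $p/\lambda_{0k}$. By Minkowski's inequality, $\|X\|_p\le3Gp^{3/2}(nG)^{-5}\le3n^{-2}$. Thus $\mathcal S=\{X\le9n^{-2}\}$ has prior probability at least $1-3^{-p}$. On $\mathcal S$, the ratio of the two likelihoods is $e^{O(1/n)}$, by (3.1).

The event $\mathcal S\cap\{\Gamma=0\}$ has prior probability at least $e^{-2L}/2$. Both marginal likelihoods therefore exceed $\frac14e^{-2L}\prod_jm(y^j)$. With probability tending to one, $|y^j|^2\le n^3$ for all $j$, and then both likelihoods are at most $m(0)^G\le e^{CnG\log n}\prod_jm(y^j)$. Hence $\mathcal S^c$ has vanishing mass under both posteriors, and their total variation distance tends to zero.

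Couple the two posteriors maximally, and use the same $\chi^2_N$ variables to draw $\Sigma$ and $\Sigma^\circ$. On $\mathcal S$ the stated bounds follow. ∎

### 6.2 Proof of Lemma 3.2

Let $q$ be the density of $|y|^2$ under $m$. Then $m(y)\propto q(|y|^2)|y|^{2-n}$ and

$$nq(nr)=c_nr^{-\eta/2-1}\{1+b/(nr)\}^{-N/2},$$

where $c_n$ has a positive limit. On compact subsets of $(0,\infty)$, this function is bounded below and Lipschitz, uniformly in $n$. Bernoulli's inequality gives $\{1+b/(nr)\}^{N/2}\ge cr^{-\eta/2-2}$, so $nq(nr)\le C\min(r,1)$.

Let $|x|^2<R$. Parametrize the sphere of radius $\sqrt R$ by $y=x+\rho\zeta$, where $\rho=\rho(\zeta)>0$. Then

$$\langle y,\zeta\rangle=\big(R-|x|^2+\langle x,\zeta\rangle^2\big)^{1/2},\qquad\rho=\langle y,\zeta\rangle-\langle x,\zeta\rangle .$$

The surface element is $\rho^{n-1}\sqrt R\,\langle y,\zeta\rangle^{-1}d\zeta$. It follows that

$$Q_x[F(y)]=E[w(\zeta)F(x+\rho\zeta)],\qquad w=\frac{q(\rho^2)}{q(R)}\,\frac\rho{\langle y,\zeta\rangle}.\tag{6.1}$$

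Since $\rho\le2\langle y,\zeta\rangle\le2\sqrt R$ and $|\rho-\sqrt R|\le|x|$, we have

$$w\le C\min(1,\rho^2/n),\qquad|w-1|\le C|x|/\sqrt n.\tag{6.2}$$

For $|x|\le\sqrt R/2$, the second bound follows from the Lipschitz property. Otherwise it follows from the first.

(a) As $|x|^2\uparrow R$, we have $\limsup\rho\le2|\langle x,\zeta\rangle|$. Thus $Q_x(1)\le C/n$ when $|x|^2=R$. Projecting a point outside the ball onto the ball brings it closer to every $y$, so the same bound holds for $|x|^2>R$. In particular, $Q_x(1)\le C$ everywhere. Together with (3.1), this gives the Lipschitz bound.

The Laplacian of $m$ satisfies

$$\frac{\sum_i\partial_i^2m(y)}{m(y)}=\frac{N\{(\eta+2)|y|^2-nb\}}{(b+|y|^2)^2}\le\frac{N(\eta+2)^2}{4nb}.\tag{6.3}$$

Hence $Q_x(1)=\mu(|x|)$ is a radial function with $\mu(0)=1$ and $(r^{n-1}\mu')'\le Cr^{n-1}$. Integrating twice gives $\mu(r)\le1+Cr^2/n$.

(b) Use (a) if $|x|^2\ge R$. Otherwise use (6.1), (6.2) and $\langle y,u\rangle=\langle x,u\rangle+\rho\langle\zeta,u\rangle$.

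(c) Expand

$$h(x+\rho\zeta)-h(x)=\sum_{p=1}^l\frac{\rho^p}{p!}\langle\nabla^ph(x),\zeta^{\otimes p}\rangle.$$

Each tensor $\nabla^ph(x)$ is traceless. The $p$th inner product therefore has mean zero and second moment at most $p!\,n^{-p}\|\nabla^ph(x)\|_F^2$. The first claim follows from $w\le C$ and $\rho\le2\sqrt R$. For the second, subtract the mean-zero terms in which $w\rho^p$ is replaced by $R^{p/2}$. Then use (6.2) and $|w\rho^p-R^{p/2}|\le Cn^{(p-1)/2}|x|$. ∎

### 6.3 Proof of Lemma 4.1

We use two elementary facts. For $u\ge-4/5$, we have $\log(1+u)\ge u-Cu^2$ and $|\log(1+u)|\le C|u|$. Also, the even moments of $y_1$ are at most those of $\mathcal N(0,R/n)$.

*The case $d=n$.* Let $f_s$ be the $\mathcal N(0,s)$ density. A Laplace variable with variance $v$ is $\mathcal N(0,vX)$ with $X$ standard exponential. Let $\pi_R$ be the $\mathrm{IG}(N/2,(b+R)/2)$ law, and let $\bar\pi_R$ be its normalized restriction to $I=[1/(4A),4A]$. Then $\pi_R(I)\ge1-Ce^{-cn}$ and $\int(s-R/n)^2d\bar\pi_R\le C/n$. Define

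$$1+u_s(r)=E\big[f_{s+v(X-1)}(r);\,X\le v^{-1/2}\big]\big/f_s(r).$$

Substituting $\sigma^2=s-v$ in the integral that defines $m$ gives

$$E_x\ell_y(x)\ge\int_I\frac{\pi(s-v)}{\pi(s)}\prod_{i=1}^n\{1+u_s(y_i)\}\,d\pi_R(s).$$

By Jensen's inequality, we may take

$$U=\log\pi_R(I)+\int\Big[\log\frac{\pi(s-v)}{\pi(s)}+\sum_i\log\{1+u_s(y_i)\}\Big]d\bar\pi_R(s).$$

The event $1\le X\le2$ alone shows that $1+u_s\ge1/5$. Let $H_k$ be the monic Hermite polynomials, so that $\partial_s^kf_s(r)=(2s)^{-k}H_{2k}(r/\sqrt s)f_s(r)$. The first three moments of $X-1$ are $0,1,2$, and the truncation changes them by $O(v^4)$. Taylor's theorem in $s$ gives

$$u_s(r)=\frac{v^2}{8s^2}H_4\Big(\frac r{\sqrt s}\Big)+\frac{v^3}{24s^3}H_6\Big(\frac r{\sqrt s}\Big)+O\big(v^4(1+r^8)e^{C\sqrt v\,r^2}\big).$$

In particular, $E_zu_s(y_1)^2\le Cv^4$. With $r_s=R/(ns)$, the moments of the sphere give

$$E_zH_4(y_1/\sqrt s)=3(r_s-1)^2+O(1/n),\qquad E_zH_6(y_1/\sqrt s)=15(r_s-1)^3+O(1/n).$$

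Both integrate to $O(1/n)$ under $\bar\pi_R$. Therefore

$$E_zU\ge v\psi(R/n)-C\big(v^2+vn^{-1/2}+nv^4+e^{-cn}\big),\qquad E_zU^2\le C(1+n^2v^4).$$

These bounds imply the claim.

*The case $d=1$.* Put $1+u=E[\ell_y(x);\,|x_1|\le1]$ and $U=\log(1+u)$. We have

$$\ell_y(se_1)=\Big\{1+\frac{s^2-2sy_1}{b+R}\Big\}^{-N/2}.$$

For $|s|\le1$, this function and its first four derivatives are bounded by $Ce^{C|y_1|}$. The event $\{x_1y_1\ge0,\ |x_1|\le v^{1/4}\}$ shows that $1+u\ge1/3$. By symmetry of $x_1$ and Taylor's theorem,

$$u=\frac v2\,\frac{\partial_1^2m(y)}{m(y)}+O(v^2e^{C|y_1|}).$$

By (6.3), $E_z[\partial_1^2m/m]=(2/n)\{\psi(R/n)+O(1/n)\}$. Thus $E_zU\ge(v/n)\psi(R/n)-C(v/n^2+v^2)$ and $E_zU^2\le Cv^2$. ∎

### 6.4 Proof of Proposition 4.2

Call a configuration *detectable* if (4.2) holds for some $\varphi$ bounded by a constant that depends on $T$. Constants with subscript $T$ may depend on $T$. We take $T'\ge1$, so that $K\le n^{4/3}$.

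**Step 1: a harmonic polynomial with a large mean gives a test.** Let $h$ be as in Lemma 3.2(c), with $\|H\|_F=1$. Put

$$\mu_h=Eh(x),\qquad v_h^2=\mathrm{Var}\,h(x)+E\Psi(x)\ge1.$$

We claim that the configuration is detectable if $\mu_h>0$ and $\mu_h^2\ge C_Tv_h^2\bar t$.

Note that $h(\sqrt nz)$ has mean zero and bounded variance. It equals $c_Rh(y)$, where $c_R=(n/R)^{l/2}$ lies between constants $c_-$ and $c_+$.

First let $\varphi$ be $\lambda h(\sqrt nz)$ clipped to $[-1,1]$, with $\lambda>0$. The exponential of the clipped value of any real $s$ is at most $1+s+s^2$. Hence $Ee^\varphi\le1+C\lambda^2$. Lemma 3.2(a) and (c) give

$$Q_x(e^{-\varphi})\le1-\lambda c_Rh(x)+C|x|^2/n+C\lambda^2\{h(x)^2+\Psi(x)\}$$

for $|x|^2<R$. This also holds for $|x|^2\ge R$, because the left side is then $O(1/n)$ and the right side is at least $3/4$. Averaging over $x$ and optimizing $\lambda$, we obtain

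$$Ee^\varphi\cdot Q(e^{-\varphi})\le\exp\Big\{Ct-\frac{c\,\mu_h^2}{\mu_h^2+v_h^2}\Big\}\le\exp\Big\{Ct-\frac c2\min(C_T\bar t,1)\Big\}.$$

This proves the claim for $t\le t_0:=\min\{1/2,\,c/(2T+2C)\}$, provided $C_T\ge2(T+C)/c$.

For $t>t_0$, let $\varphi=T_1\,1\{h(\sqrt nz)\ge c_-\mu_h/2\}$. Wherever $\varphi=0$, we have $h(y)<\mu_h/2$. Chebyshev's inequality and Lemma 3.2 give

$$Ee^\varphi\cdot Q(e^{-\varphi})\le\big(1+Ce^{T_1}v_h^2/\mu_h^2\big)\,C\big(e^{-T_1}+1/n+v_h^2/\mu_h^2\big).$$

This is below $e^{-T}$ if first $T_1$ and then $C_T$ are chosen large.

**Step 2: a variance inequality.** For a subspace $E$ with projection $P_E$, define

$$\Phi=\sum_k\theta_k\omega_k\omega_k',\qquad\Phi_E=P_E\Phi P_E,\qquad D_E=\Phi_E-\frac{\mathrm{tr}\,\Phi_E}{\dim E}P_E,$$

$$V_E=\sum_k\theta_k^2|P_E\omega_k|^8,\qquad\kappa_E=1+\Big\|\sum_k\theta_k(1+a_k)^3P_E\omega_k\omega_k'P_E\Big\|.$$

We omit the subscript when $E=\mathbb R^n$. For every polynomial $f$ of degree at most four in $P_Ex$,

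$$\mathrm{Var}f(x)\le C\kappa_E\sum_{p=1}^4E\|\nabla^pf(x)\|_F^2.\tag{6.4}$$

To see this, condition on all coefficients except $\beta_k$, and let $f_k(s)$ be the value of $f$ at $\beta_k=s$. Then $E\{f_k(\beta_k)-f_k(0)\}^2\le C\theta_k\sum_{p\ge1}f_k^{(p)}(0)^2$. For $|s|\le1$, Taylor expansion about $s$ gives $\sum_{p\ge1}f_k^{(p)}(0)^2\le C\sum_{p\ge1}f_k^{(p)}(s)^2$. Since $P(|\beta_k|\le1)\ge1-e^{-\lambda_1}$, the Efron–Stein inequality yields

$$\mathrm{Var}f\le C\sum_{p=1}^4E\sum_k\theta_k\langle\nabla^pf(x),(P_E\omega_k)^{\otimes p}\rangle^2 .$$

The squared inner product is at most $a_k^{p-1}\|\nabla^pf(x)[P_E\omega_k]\|_F^2$, where the bracket contracts one index. Summing over $k$ proves (6.4).

**Step 3: quadratic and quartic tests.** We claim that the configuration is detectable if, for some $E$ with $\dim E\ge n/2$,

$$\|D_E\|_F^2+V_E\ge C_T'\kappa_E^4\,\bar t.\tag{6.5}$$

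First take $l=2$ and $H=D_E/\|D_E\|_F$. Then $\mu_h=2\lambda_1^{-2}\|D_E\|_F$. Applying (6.4) to the coordinates of $\nabla h$ and then to $h$ gives $v_h^2\le C\kappa_E^2$. By Step 1, we may therefore assume that

$$\|D_E\|_F^2\le C_T''\kappa_E^2\,\bar t.\tag{6.6}$$

The fourth cumulant of $\beta_k$ is $c_k=(24\theta_k-12\theta_k^2)/\lambda_1^4\ge12\theta_k/\lambda_1^4$. Let $H_0$ be the orthogonal projection of $\sum_kc_k(P_E\omega_k)^{\otimes4}$ onto the traceless symmetric tensors over $E$, and put $n'=\dim E$. For unit vectors in $E$ with inner product $r$, the projections of their fourth powers have inner product

$$r^4-\frac{6r^2}{n'+4}+\frac3{(n'+2)(n'+4)}.$$

This is the monic zonal harmonic of degree four. It is at least $-9/(n'+4)^2$ for all $r$, and equals $1-O(1/n)$ at $r=1$. As $K=o(n^2)$, the Cauchy–Schwarz inequality gives $\|H_0\|_F^2\ge cV_E$.

Take $l=4$ and $H=H_0/\|H_0\|_F$. The moment–cumulant formula and tracelessness give

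$$\mu_h=\|H_0\|_F+12\lambda_1^{-4}\langle H,D_E\otimes D_E\rangle\ge c\sqrt{V_E}-C\|D_E\|_F^2 .$$

By symmetry of $x$, the tensors $\nabla h(x)$ and $\nabla^3h(x)$ have mean zero. Also $\|E\nabla^2h(x)\|_F\le C\|D_E\|_F$. Applying (6.4) entrywise to $\nabla^3h$, $\nabla^2h$, $\nabla h$ and $h$, in this order, gives

$$v_h^2\le C\kappa_E^2\big(\kappa_E^2+\|D_E\|_F^2\big).$$

Under (6.6), this is at most $C(1+C_T'')\kappa_E^4$. Under (6.5) and (6.6) with $C_T'$ large, $\mu_h\ge c\,\kappa_E^2(C_T'\bar t)^{1/2}$. Step 1 now proves the claim.

**Step 4: reductions.** Suppose $\|\Phi\|\ge L^3$, and let $u$ be a leading unit eigenvector. Since $|\omega_k|\le L$, the Berry–Esseen theorem gives $P(|\langle x,u\rangle|\le s)\le C(s+L)L^{-3/2}$. Take $\varphi=T_1\,1\{\sqrt n|\langle z,u\rangle|>L\}$. By Lemma 3.2(b), $Q(e^{-\varphi})\le Ce^{-T_1}+CL^{-1/2}$, while $Ee^\varphi\le1+e^{T_1}/L^2$. So the configuration is detectable.

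We may thus assume $\|\Phi\|<L^3$, and hence $\kappa\le9L^9$. Suppose next that $t\ge t_1:=2A\lambda_1^2$. Then $E|x|^2\ge4An\ge2R$, and (6.4) gives $\mathrm{Var}|x|^2\le CL^9E|x|^2$. Hence $P(|x|^2<R)\to0$. By Lemma 3.2(a), $Q(1)\to0$, and $\varphi=0$ suffices.

By this and Step 3 with $E=\mathbb R^n$, it remains to treat configurations with

$$\|\Phi\|<L^3,\qquad t<t_1,\qquad\|D\|_F^2+V\le L^{37}\bar t.\tag{6.7}$$

**Step 5: case (i).** Put $\Phi'=\sum_{k:a_k>1}\theta_k(1+a_k)^3\omega_k\omega_k'$. Since $K\le\bar t\,n^{4/3}$,

$$\mathrm{tr}\,\Phi'\le8L^6\sum_k\theta_ka_k^2\le8L^6\sqrt{KV}\le8L^{25}\,\bar t\,n^{2/3}.$$

Let $E^\perp$ be spanned by the eigenvectors of $D$ and of $\Phi'$ whose eigenvalues exceed one. Then

$$\dim E^\perp\le\|D\|_F^2+\mathrm{tr}\,\Phi'\le L^{26}\,\bar t\,n^{2/3}.$$

Because $\Phi=tI+D$, we have $\kappa_E\le2+8(t_1+1)$, which is a constant. Moreover, $\mathrm{tr}\,\Phi_E\ge nt-L^3\dim E^\perp\ge nt/2$. Hölder's inequality and (i) give

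$$V_E\ge\sum_k\big(\theta_k|P_E\omega_k|^2\big)^4\ge\frac{(nt/2)^4}{K^3}\ge\frac{T'^3\,\bar t}{16}.$$

Thus (6.5) holds when $T'$ is large.

**Step 6: case (ii).** Here $\Phi$ has rank at most $K\le n/2$. Therefore

$$\|D\|_F^2\ge\tfrac12\|\Phi\|_F^2\ge\frac{(nt)^2}{2K}\ge\frac{T'\bar t}2 .$$

If $\|\Phi\|\le L^{-6}$, then $\kappa\le9$, and (6.5) holds for large $T'$. Otherwise $\|D\|_F^2\ge\frac12\max(L^{-12},nt^2)\ge\frac12\sqrt n\,tL^{-6}$, which contradicts (6.7). ∎

### 6.5 Three Auxiliary Lemmas

Let $\mathcal G$ be the event on which the null responses satisfy the following.

* **(G1)** $|R_j/(n\sigma_{0j}^2)-1|\le4\sqrt{L/n}$ for all $j$.
* **(G2)** $|\langle z^j,z^{j'}\rangle|\le6\sqrt{L/n}$ for all $j\ne j'$.
* **(G3)** For every unit vector $u$, fewer than $n$ indices have $|\langle z^j,u\rangle|>6\sqrt{L/n}$.

Then $P_0(\mathcal G)\to1$. For (G1) and (G2), use a union bound. For (G3), there are at most $e^{nL}$ sets of $n$ null responses. For each set, the matrix with columns $y^j/\sigma_{0j}$ has norm at most $4\sqrt{nL}$, except with probability $2e^{-2nL}$. With (G1), this gives $\sum_j\langle z^j,u\rangle^2\le32L$ over every such set and for every $u$.

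**Lemma 6.1.** *Under each of the three priors, $\mathcal Z(1)\ge e^{-CSL}$ with probability tending to one.*

*Proof.* Put $\tau'=\min(\tau,1/G)$. Require exactly $K_0$ atoms in $[\tau'/2,\tau']$, no other atom above $\tau'/2$, and no active atom below it. This has probability at least $e^{-L-1}(\alpha\log2)^{K_0}/K_0!$. Given this event, the $K_0$ columns reproduce the support of $B_0$ with probability at least $(\tau'/2)^S4^{-K_0}$.

Require also that the nonzero loadings, and the variances indexed by $J_0$, be within $n^{-3}$ of their true values. Since $\sum|\beta_{0jk}|\le\sqrt AS$, the whole event has prior probability at least $e^{-CSL}$.

On this event, $x^j=0$ for $j\in\mathcal N$, and the $J_0$ blocks of $\Lambda$ and $\Lambda_0$ differ by at most $n^{-2}$ in Frobenius norm. By Pinsker's inequality, the resulting mixture law of $Y_{J_0}$ is within $o(1)$ of the true law in total variation. Its density ratio thus exceeds $1/2$ with probability tending to one. ∎

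Call a factor *loud* if $a_k>n^{3/4}$, and *medium* if $L^2<a_k\le n^{3/4}$. The prior probability of not being loud is

$$p_n=P(\chi_n^2\le n^{3/4})\le(en^{-1/4})^{n/2}\le e^{-(n\log n)/10}.\tag{6.8}$$

Let $K_l$ and $K_m$ count the active loud and medium factors. Let $\mathcal J_l$ contain the null responses that load on a loud factor. Let $\mathcal J_m$ contain the other null responses that load on a medium factor, and put $\mathcal J=\mathcal J_l\cup\mathcal J_m$.

**Lemma 6.2.** *Let $L\le n^{1/5}$, $1\le W\le n^{1/50}$ and $R_j\in\mathcal R$, and fix a constant $C'\ge1$. Integrate over $(z^j)_{j\in\mathcal J}$ and the slab loadings of these responses on loud and medium factors, holding everything else fixed. Then*

$$W^{|\mathcal J_l|}\,C'^{\,|\mathcal J|}\,E\Big[1\{\text{(G2), (G3) hold within }\mathcal J\}\prod_{j\in\mathcal J}\ell_{y^j}(x^j)\Big]\le(CW)^{K_l}C^{nK_m},$$

*where $C$ depends also on $C'$. The same bound holds with $\mathcal J_l$ in place of $\mathcal J$, without the factor $C^{nK_m}$, and with the medium loadings held fixed.*

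*Proof.* Assign each $j\in\mathcal J$ to one factor $k$ on which it loads, choosing a loud one if possible and a medium one otherwise. Put $u_k=\omega_k/|\omega_k|$. We designate some responses as *exceptional*. Every other response assigned to $k$ will satisfy $\sqrt n|\langle z^j,u_k^*\rangle|\le s_k$, for a suitable direction $u_k^*$ and level $s_k$.

* Let $k$ be loud, with $|\langle z^j,u_k\rangle|\le n^{-1/4}$ for all its responses. None is exceptional. Take $u_k^*=u_k$ and $s_k=n^{1/4}$.
* Let $k$ be any other loud factor. Its first response $j^*$ with $|\langle z^{j^*},u_k\rangle|>n^{-1/4}$ is exceptional. By (G2), we may take $u_k^*=z^{j^*}$ and $s_k=6\sqrt L$. Here $|\langle\omega_k,u_k^*\rangle|\ge n^{1/8}$.
* Let $k$ be medium. Take $u_k^*=u_k$ and $s_k=6\sqrt L$, and call the violators exceptional. By (G3), there are fewer than $n$ of them.

Sum over the at most $2^{|\mathcal J|}$ possible exceptional sets. For each set, condition on the exceptional responses and integrate the others first. The density of $\beta_{jk}$ is at most $\lambda_1/2$. By Lemma 3.2(b), each such response contributes at most

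$$C/n+C(s_k+1)/|\langle\omega_k,u_k^*\rangle|.$$

This is at most $C\sqrt L\,n^{-1/8}\le Cn^{-1/40}$ for loud $k$, and at most $CL^{-1/2}$ for medium $k$. These bounds absorb the factors $2C'W$ and $2C'$, respectively. Each exceptional response contributes at most $C$ by Lemma 3.2(a), which gives the stated bound. Omitting the medium factors proves the last assertion. ∎

**Lemma 6.3.** *Suppose that, with posterior probability tending to one, at most $M_1S$ null responses load on an active factor, where $M_1\ge1$. Then $\Pi(\Delta(\Lambda)\le M\varepsilon_n\mid Y)\to1$ for a constant $M$ depending also on $M_1$.*

*Proof.* Let $J$ be the union of $J_0$ and the nonzero rows of $B$. Both $\Lambda$ and $\Lambda_0$ are block diagonal with respect to $J$, and diagonal outside it. For $j\notin J$, the variance $\sigma_j^2$ is distributed as $(b+R_j)/\chi_N^2$. By (G1) and a union bound, all these variances have relative error $O(\sqrt{L/n})$ with posterior probability tending to one.

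There are at most $e^{M_1SL}$ possible sets $J$. Let $\mathcal T_J$ be the event that the sample covariance of $Y_J$ lies between $(1-6M_2\varepsilon_n)\Lambda_{0,J}$ and $(1+6M_2\varepsilon_n)\Lambda_{0,J}$. For large $M_2$, the singular value bound gives $P_0(\mathcal T_J^c)\le2e^{-M_2^2SL/2}$, so all $\mathcal T_J$ hold with probability tending to one.

If the $J$ block of $\Lambda$ has relative error above $18M_2\varepsilon_n$, the same bound applied under $\Lambda$ gives $P_\Lambda(\mathcal T_J)\le2e^{-M_2^2SL/2}$. Let $\mathcal A$ be the set of such parameters with $|J\setminus J_0|\le M_1S$. Integrating out the scores and the variances outside $J$, we have

$$\mathcal Z(1_{\mathcal A})=\int_{\mathcal A}\frac{p_\Lambda(Y_J)}{p_0(Y_J)}\prod_{j\in J\setminus J_0}\frac{p_0(y^j)}{m(y^j)}\,d\Pi .$$

Under (G1), each ratio in the product is at most $C\sqrt n$. Indeed, the true density of $R_j$ is $O(n^{-1/2})$, and $q(R_j)\ge c/n$. Thus

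$$E_0\big[1_{\mathcal G\cap\bigcap_J\mathcal T_J}\,\mathcal Z(1_{\mathcal A})\big]\le2e^{(M_1-M_2^2/2)SL}.$$

Lemma 6.1 completes the proof when $M_2$ is large. ∎

### 6.6 Proof of Theorem 2.1

Here $L\le5\log n$, so (6.8) gives $p_n\le e^{-nL/50}$. Divide the factors with $a_k\le L^2$ into *rare* ones, with $\theta_k<1/G$, and *quiet* ones, with $\theta_k\ge1/G$. Let $K_r$ count the active rare factors. Let $K$ count all quiet factors, whether active or not. The quiet factors form a configuration in the sense of Section 4.

**Rounding.** Round each quiet $\theta_k$, and each coordinate of its $\omega_k$, toward zero on a grid of mesh $(nG)^{-2}$. There are at most $e^{4nLK}$ rounded configurations of size $K$. By coupling the $\beta_k$ and using Lemma 3.2(a), rounding changes $Q(F)$ by at most $CK\sup|F|/G$. In what follows, $\bar t$ refers to the rounded configuration.

**Tests.** With $C_1$ from (4.1), put $c_1=1/(200C_1)$ and $T=5/c_1$. Call a rounded configuration *heavy* if $G_0\bar t>c_1nLK$. A heavy configuration satisfies

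$$\bar t>\frac{c_1}{c_0}\,\frac{Kn\log n}{G_*}.$$

For $c_0\le c_1/T'$, this is condition (i) of Proposition 4.2 under the infinite prior, and condition (ii) under the truncated prior. Fix a test $\varphi$ for each heavy configuration. Add to $\mathcal G$ the requirement that, for all of them,

$$1\le e^{5nLK}\prod_{j\in\mathcal N}\big\{e^{-\varphi(z^j)}\,Ee^{\varphi}\big\}.\tag{6.9}$$

By Markov's inequality, this fails with probability at most $\sum_{K\ge1}e^{-nLK}\to0$.

**A conditional bound.** Put $W=n^{1/(50A)}$. Condition on the $R_j$, on all atoms, and on the allocations of the factors that are not quiet. Let $m_k=\sum_j\gamma_{jk}$. We claim that

$$W^{|\mathcal J_l|}\,E\Big[1_{\mathcal G}\prod_{j\in\mathcal N}\ell_{y^j}(x^j)\Big]\le(CW)^{K_l}\,C^{nK_m}\,C^{\sum_{k\text{ rare}}m_k}\,\big(Ce^{nL/200}\big)^K,\tag{6.10}$$

where $E$ integrates over the directions, the quiet allocations and the slab loadings. Under the conditioning, the null responses fall into three independent groups:

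1. the set $\mathcal J$, which is handled by Lemma 6.2;
2. the others that load on a rare factor, each of which contributes at most $C$ by Lemma 3.2(a);
3. the rest, for which $x^j$ is generated by the quiet configuration alone.

If the configuration is not heavy, (4.1) bounds the contribution of the third group by $\exp(C_1G_0\bar t+CK)\le(Ce^{nL/200})^K$. This proves (6.10) in that case.

If it is heavy, insert (6.9) in the expectation. By (4.2), each response in the third group contributes at most $e^{-T\bar t}+CK/G\le e^{-T\bar t+C'K/G}$. In the first two groups, bound the inserted factor by $C'e^{-T\bar t}$, and absorb $C'$ as above. The remaining factor is

$$\exp(5nLK-TG_0\bar t+C'K)\le e^{C'K}.$$

This proves (6.10).

**Averaging over the prior.** Define

$$F=W^{K_l+|\mathcal J_l|}\exp\{nL(K_m+K_r+K)/200\}.$$

By (3.2), (6.10) and Campbell's formula, $\log E_0[1_{\mathcal G}\mathcal Z(F)]$ is at most

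$$CW^2\alpha L+2Lp_nC^ne^{nL/200}+p_ne^{nL/200}\int_0^{1/G}\frac{(1+C\theta)^G-(1-\theta)^G}{\theta}\,d\theta+CLp_ne^{nL/100}.$$

The four terms come from the loud, medium, rare and quiet factors. The integral is bounded, and all four terms tend to zero.

By Lemma 6.1 and Markov's inequality, $F\le e^{CSL}$ with posterior probability tending to one. Since $S=o(n)$ and $\log W\ge cL$, this forces

$$K_m=K_r=K=0,\qquad K_l+|\mathcal J_l|\le M_1S$$

for a constant $M_1$. In particular, $K^+\le M_1S$. Lemma 6.3 gives the bound on $\Delta(\Lambda)$. ∎

### 6.7 Proof of Theorem 2.2

Use Lemma 4.1 with $d=n$ for the infinite prior and $d=1$ for the truncated prior. In both cases $G_*=dn\log n/g$.

**The denominator.** Modify the event in the proof of Lemma 6.1 by adding $d$ atoms with $\theta_k\in[1-1/G,\,1-1/(2G)]$. Require each of their columns to have support exactly $\mathcal N$. This multiplies the lower bound on the prior probability by at least

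$$\frac{(\alpha/2G)^d}{d!}\Big\{\tfrac14(2G)^{-S}\Big\}^d\ge e^{-CdSL}.$$

In the truncated case, all these atoms are retained because $K_0<K^\star$.

Put $\lambda'=\lambda_1+n^{-4}$ and $a=v\lambda'^2/2$. Require the scores of the added factors to satisfy $|\omega_k-\sqrt a\,e_k|\le n^{-6}$ for $k=1,\dots,d$. This has prior probability at least $e^{-CdnL}$. For $\beta\in\mathbb R^d$, (3.1) then gives

$$\ell_y\Big(\sum_k\beta_k\omega_k\Big)\ge\ell_y\Big(\sqrt a\sum_k\beta_ke_k\Big)\exp\Big(-n^{-4}\sum_k|\beta_k|\Big).$$

The last factor changes the slab penalty from $\lambda_1$ to $\lambda'$. After integrating over $\beta$, each null response therefore contributes at least $(\lambda_1/\lambda')^de^{U(y^j)}$. The responses in $J_0$ contribute as in Lemma 6.1. Hence, with probability tending to one,

$$\log\mathcal Z(1)\ge\sum_{j\in\mathcal N}U(y^j)-CGn^{-3}-CdnL .$$

By (G1) and $S=o(G)$, we have $\sum_{j\in\mathcal N}\psi(R_j/n)\ge G/(2A)$. Fix $\epsilon$ small. Given the $R_j$, the sum of the $U(y^j)$ has mean at least $\epsilon gG/(4A)$. Its standard deviation is at most $Cng\sqrt G=o(gG)$. Thus $\log\mathcal Z(1)\ge cgG-CdnL$ with probability tending to one.

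The ratio $G/\log(nG)$ increases with $G$. So $G\ge C_0G_*$ implies $gG\ge C_0dnL/5$. For large $C_0$, we conclude that

$$P_0\big(\mathcal Z(1)\ge e^{nL}\big)\to1.\tag{6.11}$$

**The numerator.** Let $\mathcal A$ be the event that every column of $B$ has squared norm at most $2n^{5/4}$. Retain this constraint only for the $K'$ active columns that are not loud. Condition on the $R_j$, the atoms, $\Gamma$, and the absolute values of the loadings in these columns.

By Lemma 6.2 with $W=1$, the responses in $\mathcal J_l$ contribute at most $C^{K_l}$. For any other null response, average over the independent signs of its loadings. By Lemma 3.2(a), it contributes at most $1+Cn^{-1}\sum_k\beta_{jk}^2a_k$, where the sum is over factors that are not loud. The product of these terms is at most

$$\exp\big(Cn^{-1}K'\cdot2n^{5/4}\cdot n^{3/4}\big)=e^{2CnK'}.$$

By (3.2), (6.8) and Campbell's formula,

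$$E_0[1_{\mathcal G}\mathcal Z(1_{\mathcal A})]\le\exp\{2L(C+p_ne^{2Cn})\}\le e^{C'L}.$$

Together with (6.11), this gives $\Pi(\mathcal A\mid Y)\to0$. Outside $\mathcal A$, we have $\|\Lambda-\Lambda_0\|\ge\|B\|^2-\|\Lambda_0\|\ge2n^{5/4}-o(n)$. This margin absorbs the perturbation in Lemma 3.1. ∎

### 6.8 Proof of Theorem 2.3

Let $|\Gamma|=\sum_{j,k}\gamma_{jk}$. A null response with $x^j=0$ contributes one to (3.2). Under (G1), any other contributes at most $C$, by Lemma 3.2(a). Campbell's formula with $\tau=1/(nG^2)$ gives

$$E_0\big[1_{\mathcal G}\mathcal Z(e^{L|\Gamma|})\big]\le\exp\Big\{\alpha\int_0^\tau\frac{(1+CnG\theta)^G-1}\theta\,d\theta\Big\}\le\exp(Ce^C).$$

By Lemma 6.1 and Markov's inequality, $|\Gamma|\le M_1S$ with posterior probability tending to one, for a constant $M_1$. This bounds $K^+$, and Lemma 6.3 completes the proof. ∎
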